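# Click Efficiency Revisited: Optimal Top-$K$ Ranking in $\Theta(N\log K)$ Operations and the Exact Pure Price of Anarchy without Overbidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balakrishnan and Kambhampati showed that sorting by *Click Efficiency (CE)* maximizes the expected utility of a list of documents or ads under a click model with abandonment. Their theorem requires that all $N$ entities are displayed and that their utilities are known. We remove each requirement in turn. For $K$ slots, $2\le K\le N$, we compute an optimal ranking with $O(N\log K)$ arithmetic operations and comparisons, and prove a matching lower bound for algebraic computation trees. The best earlier bound we know is $O(N\log N+K^2\log^2N)$. For private utilities we study the CE auction, with all ads displayed and no advertiser bidding above its value. For every $N$ we determine the exact fraction $\rho_N$ of the optimal welfare that is guaranteed in all pure Nash equilibria. It equals $3/4$ for two advertisers and $19/27$ for three, decreases strictly, and lies between $0.6981$ and $0.6982$ for all $N\ge5$. Under the same two assumptions, mixed equilibria and Bayes–Nash equilibria with independent values guarantee at least $1-1/e$.

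## 1. Introduction

A user of a search engine reads a list from the top until she clicks an entry or gives up. Each entity therefore earns utility while using up attention that could have reached the entities below it. Balakrishnan and Kambhampati [2011] call the ratio of these two quantities the Click Efficiency. Their main theorem says that the descending order of CE is an optimal ranking. They also give a second price auction for this ranking and exhibit one socially optimal Nash equilibrium.

Two restrictions limit the theorem:

1. **Unlimited Slots:** Every entity is displayed. When only $K$ fit on the page, the $K$ entities of highest CE can be the wrong choice.
2. **Known Utilities:** The ranker knows the true utilities. An auction sees only bids, and the advertisers may settle in an equilibrium other than the optimal one.

**Ranking with Limited Slots:** We extend the theorem to any number of slots at the cost of partial sorting, $O(N\log K)$ operations. The case $K=N$ is the original guarantee. The bound is optimal for algebraic computation trees. For $K\le N/2$ it is optimal even if only the unordered set of displayed entities is required.

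**Ad Ranking:** We determine exactly how much of the optimality survives in the worst pure equilibrium, when all ads are displayed and nobody overbids. The price of anarchy, which is the worst ratio of optimal to equilibrium welfare, increases with $N$ to a limit of $1.432\ldots$

The contributions to ranking, for documents and ads alike, are:

1. An $O(N\log K)$ algorithm that finds optimal selections for all $k\le K$ slots at once.
2. A matching lower bound for all $2\le K\le N$.

The contributions to ad placement, with all ads displayed and no overbidding, are:

1. The exact pure price of anarchy of the CE auction for every number of advertisers.
2. A $1-1/e$ guarantee for mixed equilibria and for Bayes–Nash equilibria with independent values. We do not claim that this bound is tight.

Section 2 discusses earlier work and Section 3 fixes the click model. Section 4 treats limited slots, Section 5 treats the auction, and Section 6 lists open problems. Complete proofs are in the Appendix.

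## 2. Related Work

The ratio rule for this click model also appears in Aggarwal et al. [2008] and Kempe and Mahdian [2008]. Both papers solve the $K$-slot problem by dynamic programming in time $O(N\log N+NK)$. Aggarwal et al. further prove that optimal selections are nested, and use convex hull queries to reach $O(N\log N+K^2\log^2N)$. These bounds are at least quadratic when $K$ is proportional to $N$. Optimality of greedy selection goes back to Stadje [1995] and Chade and Smith [2006]. Recent treatments use the dynamic program [Chen et al. 2020] or the quadratic greedy algorithm [Agnetis et al. 2025].

For small $K$ we combine the greedy and convex hull approach of Aggarwal et al. with the grouping idea of Chan [1996]. For large $K$ we keep a row of the dynamic program in a balanced tree. This device is folklore in programming contests, and we prove a log-convexity invariant that makes it applicable here. Our lower bound uses the theorem of Ben-Or [1983], in the spirit of the convex hull lower bound of Kirkpatrick and Seidel [1986].

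For the generalized second price (GSP) auction without externalities, Paes Leme and Tardos [2010] bounded the price of anarchy when nobody overbids. Caragiannis et al. [2015] placed its pure value between about $1.259$ and $1.282$. With cascade users, the inefficiency of ordinary GSP grows with the number of slots [Giotis and Karlin 2008; Farina and Gatti 2016].

The closest work on the auction is by Roughgarden and Tardos [2012]. They proved the first constant bounds for the analogue of GSP that ranks by the ratio rule, and they also treat limited slots. Their bound for unlimited slots is $4$ as we recall it; no argument here depends on that figure. We know of no earlier tight bound for this auction.

The integral that ends our Bayesian proof is familiar from first price auctions [Syrgkanis and Tardos 2013]. Bounding the welfare loss in terms of the highest realized value also occurs in a recent analysis of those auctions [arXiv:2612.20236].

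## 3. Click Model

We use the model of Balakrishnan and Kambhampati. On viewing entity $e$, the user does one of the following:

1. She clicks, with probability $C(e)>0$. This yields utility $U(e)\ge0$ and ends the session.
2. She abandons the list, with probability $\gamma(e)$.
3. She moves to the next entity, with the remaining probability.

These parameters do not depend on the position or on the other entities. Write
$$\mu_e=C(e)+\gamma(e),\qquad q_e=1-\mu_e,\qquad r_e=CE(e)=\frac{U(e)C(e)}{\mu_e}.$$
The expected utility of a list $\langle e_1,\dots,e_k\rangle$ is
$$\sum_{i=1}^k r_{e_i}\mu_{e_i}\prod_{j<i}q_{e_j}.\tag{1}$$

Declare each entity *active* independently with probability $\mu_e$, and call the first active entity of the list the *winner*. Then (1) is the expected CE of the winner, counted as zero if there is no winner.

For a set $S$, let $M_S$ be the largest CE of an active member of $S$, or zero if there is none. Put $f(S)=\mathbb E[M_S]$. Every ordering of $S$ has utility at most $f(S)$, and the descending order of CE attains it. This is the original optimality theorem. Note also that $f$ is monotone.

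## 4. Optimal Ranking

With limited slots the problem is:

*Choose and order $K$ of the $N$ entities so as to maximize* (1).

Call a $k$-set *optimal* if it maximizes $f$ among the $k$-sets. Arithmetic operations and comparisons on real numbers have unit cost.

**Theorem 1 (Optimal Top-$K$ Ranking).** *Let $2\le K\le N$. A deterministic algorithm using $O(N\log K)$ operations finds entities $e_1,\dots,e_K$ such that, for every $k\le K$, the set $\{e_1,\dots,e_k\}$ in descending order of CE is an optimal ranking for $k$ slots. In particular, an optimal ranking for $K$ slots is found in $O(N\log K)$ operations.*

*Proof Sketch:* Process the entities in increasing order of CE. The gap between the current CE and the optimal $k$-slot value is log-convex in $k$. As a result, each new entity changes the whole table of optima by one insertion and one affine map on a suffix. This takes $O(N\log N)$ operations in total. When $K^3\le N$ we avoid sorting, and run the greedy algorithm on the convex hulls of small groups. See Appendix A-1. $\Box$

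The $K$ largest of $N$ numbers can be found in linear time. The best $K$ entities cannot.

**Theorem 2 (Lower Bound).** *Let $2\le K\le N$. Every algebraic computation tree that outputs an optimal ranking for $K$ slots has depth $\Omega(N\log K)$. If $K\le N/2$, this holds even when only an optimal $K$-set is required.*

*Proof Sketch:* We fix $K-1$ entities that must be selected. The best choice for the remaining slot then reveals whether $N-K+1$ given real numbers all lie in $\{1,\dots,K\}$. See Appendix A-2. $\Box$

## 5. CE Ranking for Ad Placement

Throughout this section all $N$ ads are displayed, as in the original mechanism.

### 5.1 Pricing and Equilibrium

Advertiser $i$ has public parameters $c_i=C(i)$ and $\mu_i$, a value $v_i\ge0$ per click, and a bid $b_i\ge0$. Its true efficiency is $r_i=v_ic_i/\mu_i$, and its *score* is $s_i=b_ic_i/\mu_i$. The CE auction ranks the ads by descending score, with ties broken by a fixed priority.

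Number the advertisers by position, and set $s_{N+1}=0$ and $F_i=\prod_{j<i}q_j$. Advertiser $i$ pays $s_{i+1}\mu_i/c_i$ per click, so its expected profit is
$$\mu_iF_i\,(r_i-s_{i+1}).\tag{2}$$
The *welfare* $W=\sum_i\mu_iF_ir_i$ is the combined profit of the advertisers and the search engine. Its maximum over all rankings is $\mathrm{OPT}=f(\{1,\dots,N\})$, which the truthful VCG auction attains.

Bids are *conservative* if $b_i\le v_i$ for all $i$. Some restriction of this kind is necessary. When every $\mu_i=1$ the mechanism is a second price auction for one item, and overbidding supports arbitrarily poor equilibria.

Define
$$\Lambda(q_1,\dots,q_m)=q_1\cdots q_m\sum_{j=1}^m\Big(\prod_{l<j}(1-q_l)\Big)\big(1-q_j\cdots q_m\big),$$
$$L_m=\max_{[0,1]^m}\Lambda,\qquad \rho_N=1-L_{N-1}.$$

**Theorem 3 (Worst Equilibrium).** *Let $N\ge2$. Every pure Nash equilibrium of the CE auction with conservative bids has $W\ge\rho_N\,\mathrm{OPT}$. For every $N$, equality holds at a conservative pure equilibrium of some instance with $\mathrm{OPT}=1$. This instance has no abandonment, and the equilibrium has no tied scores.*

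*Proof Sketch:* Condition on the active advertiser of largest true efficiency. Welfare is lost only to weaker ads placed above it. Its unwillingness to move up, and their unwillingness to move down, limit the successive drops in efficiency through a single linear recurrence. Optimizing the recurrence gives $L_{N-1}$, and making each step tight gives the equilibrium. See Appendix A-3. $\Box$

For example, take no abandonment, click probabilities $(\frac13,\frac13,1)$, values $(\frac59,\frac13,1)$ and bids $(\frac59,\frac13,\frac29)$. These bids form an equilibrium with $W=19/27$, while $\mathrm{OPT}=1$.

**Theorem 4 (Values of the Guarantee).** *The sequence $\rho_N$ is strictly decreasing. It satisfies $\rho_2=3/4$, $\rho_3=19/27$, and $0.6981<\rho_N<0.6982$ for all $N\ge5$.*

*Proof Sketch:* The maximum of $\Lambda$ obeys a recursion in one variable, for which we give an explicit upper solution. See Appendix A-4. $\Box$

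Thus the pure price of anarchy with conservative bids is always below $1.4325$, and no fixed number of advertisers attains its supremum.

**Remark 1.** *If $\mu_i\le\bar\mu<3/4$ for all $i$, then every pure equilibrium, conservative or not, has $W\ge\big(1-\frac1{4(1-\bar\mu)}\big)\mathrm{OPT}$.*

This is proved at the end of Appendix A-3.

### 5.2 Equilibrium under Incomplete Information

Now let the values be independent random variables with finite means. Each advertiser sees only its own value and may randomize independently of the others. In a Bayes–Nash equilibrium, each bid is almost surely a best response for the realized value. Mixed equilibria are the special case of deterministic values.

**Theorem 5 (Bayes–Nash Equilibria).** *With independent values, every Bayes–Nash equilibrium of the CE auction with conservative bids has $\mathbb E[W]\ge(1-1/e)\,\mathbb E[\mathrm{OPT}]$.*

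*Proof Sketch:* We condition as in Theorem 3. Equilibrium bids are monotone enough that the constraints against raising a bid survive this conditioning. See Appendix A-5. $\Box$

## 6. Conclusion and Future Work

Optimal ranking for $K$ slots costs $\Theta(N\log K)$ algebraic operations. With all ads displayed and conservative bids, the CE auction guarantees exactly a $\rho_N$ fraction of the optimum in pure equilibrium.

Under the same assumptions, the worst-case Bayes–Nash guarantee for independent values lies between $1-1/e$ and $0.6982$. Its exact value is open. It would also be useful to compute all VCG prices for $K$ slots within the bound of Theorem 1.

## APPENDIX

### A-1 Proof of Theorem 1

Number the entities so that $r_1\le\dots\le r_N$. For $0\le k\le j$, let $V_j(k)$ be the maximum of $f$ over the $k$-subsets of $[j]=\{1,\dots,j\}$. Let $T_j(x)=\mu_jr_j+q_jx$. For $S\subseteq[j-1]$ we have $f(S\cup\{j\})=T_j(f(S))$. Hence $V_j(0)=0$, $V_j(j)=T_j(V_{j-1}(j-1))$, and
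$$V_j(k)=\max\{V_{j-1}(k),\,T_j(V_{j-1}(k-1))\}\qquad(0<k<j).$$

**Step 1: The better option changes at most once.** We show that there is $p\in[j]$ such that, for $0<k<j$, the test
$$T_j(V_{j-1}(k-1))\ge V_{j-1}(k)\tag{A-1}$$
holds exactly when $k\ge p$. It then follows that
$$V_j(k)=\begin{cases}V_{j-1}(k),&k<p,\\ T_j(V_{j-1}(k-1)),&k\ge p.\end{cases}\tag{A-2}$$

Call a sequence $D(0),\dots,D(n)$ *regular* if $D(k)=D(0)\theta_1\cdots\theta_k$, where $D(0)\ge0$ and $0\le\theta_1\le\dots\le\theta_n\le1$. A regular sequence satisfies $D(k)^2\le D(k-1)D(k+1)$, and therefore $2D(k)\le D(k-1)+D(k+1)$. For $c>0$ these two inequalities give
$$(D(k)+c)^2\le(D(k-1)+c)(D(k+1)+c).$$
Since $D+c$ is also positive and nonincreasing, it is regular.

We prove by induction that $D_j(k)=r_j-V_j(k)$ is regular, starting from $j=0$ with $r_0=0$. Suppose $D_{j-1}$ is regular. Then so is $D=D_{j-1}+(r_j-r_{j-1})$; let $\theta_1\le\dots\le\theta_{j-1}$ be its ratios.

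Test (A-1) reads $q_jD(k-1)\le D(k)$. It holds exactly when $D(k-1)=0$ or $q_j\le\theta_k$. Each of these conditions persists as $k$ increases, so $p$ exists.

Moreover, $D_j(k)=\min\{D(k),q_jD(k-1)\}$, where undefined terms are omitted. This equals $D(0)$ times the product of the $k$ smallest numbers among $\theta_1,\dots,\theta_{j-1},q_j$. So $D_j$ is regular.

**Step 2: The case $K^3>N$.** Sort the entities and process them in order. After step $j$ we keep a list of the entities of $[j]$ with two properties: for each $k$, its first $k$ entries form an optimal $k$-subset of $[j]$, and its $k$th entry stores the pair $(V_j(k-1),V_j(k))$.

By (A-2), the following update maintains both properties.

1. Find the first entry whose pair $(x,y)$ has $T_j(x)\ge y$, and let $p$ be its position. If there is none, let $p=j$.
2. Record $x_0=V_{j-1}(p-1)$. Apply $T_j$ to both coordinates of every entry from position $p$ on.
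3. Insert entity $j$ at position $p$, with the pair $(x_0,T_j(x_0))$.

Store the list in an AVL tree in which each node carries a pending affine map for its subtree. Before a node is read or rotated, its map is applied to its own pair and passed to its children. Affine maps compose in constant time.

By Step 1, the search follows a single path from the root. A suffix consists of $O(\log N)$ nodes and complete subtrees, so the second operation costs $O(\log N)$, as does the insertion. We output the first $K$ entries of the final list. The total cost is $O(N\log N)=O(N\log K)$.

**Step 3: Greedy selection is optimal.** For $k<j$, every optimal $k$-subset $S$ of $[j]$ lies in an optimal $(k+1)$-subset. This is Theorem 3 of Aggarwal et al. [2008]. It also follows from Step 1 by induction on $j$:

- If $k+1<p$, then $j\notin S$. Extend $S$ within $[j-1]$.
- If $k+1\ge p$ and $j\notin S$, add $j$.
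- If $k+1\ge p$, $j\in S$ and $q_j>0$, then $S\setminus\{j\}$ is optimal in $[j-1]$. Extend it there and restore $j$.
- If $j\in S$ and $q_j=0$, then $f(S)=r_j$ is the largest possible value. Add any entity.

So it suffices to add, $K$ times, an entity of largest marginal gain.

**Step 4: The case $K^3\le N$.** Here we do not sort the input. Let $S$ be the current set. For $\tau\in\{0\}\cup\{r_s:s\in S\}$ put
$$\alpha_\tau=\Pr[M_S\le\tau],\qquad \beta_\tau=\mathbb E[M_S\mathbf 1\{M_S\le\tau\}].$$
For $e\notin S$,
$$f(S\cup\{e\})-f(S)=\mu_e\,\mathbb E[(r_e-M_S)^+]=\max_\tau\,(\alpha_\tau\mu_er_e-\beta_\tau\mu_e).\tag{A-3}$$
Indeed, $(r_e-M_S)\mathbf 1\{M_S\le\tau\}\le(r_e-M_S)^+$, with equality for the largest $\tau\le r_e$.

A greedy round therefore maximizes at most $K$ linear functions over the remaining points $(\mu_e,\mu_er_e)$. If $S$ is kept sorted, all their coefficients are found in $O(K)$ operations.

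Split the points arbitrarily into $\lceil N/K^2\rceil$ groups of size at most $K^2$, and build the convex hull of each group. This costs $O(N\log K)$. A linear function is maximized over one hull by binary search in $O(\log K)$ operations. So the queries of all rounds cost $O(K^2\cdot(N/K^2)\log K)=O(N\log K)$.

After each round, delete the chosen point and rebuild the hull of its group. All rebuilding costs $O(K^3\log K)=O(N\log K)$.

In both cases, sorting the selected entities by CE takes $O(K\log K)$ further operations. $\Box$

### A-2 Proof of Theorem 2

We take $\gamma=0$, so that $C(e)=\mu_e$ and $U(e)=r_e$.

Suppose first that $K>N/2$. Give $K$ entities $\mu_e=1/2$ and distinct positive utilities, and give the rest utility zero. The unique optimal ranking sorts those $K$ entities. The tree then has at least $K!$ leaves, so its depth is $\Omega(K\log K)=\Omega(N\log K)$.

Now let $K\le N/2$ and $n=N-K+1$. Given $x\in[1,K]^n$, create:

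- a set $A$ of $K-1$ *strong* entities, with $r=s$ and $\mu=1/(s+1)$ for $s=1,\dots,K-1$;
- $n$ *weak* entities, with $r_e=x_e$ and $\mu_e=1/(K^2x_e(x_e+1))$.

For $s=0,\dots,K-1$ we have $\Pr[M_A\le s]=\prod_{l=s+1}^{K-1}\frac l{l+1}=\frac{s+1}K$. So $M_A$ is uniform on $\{0,\dots,K-1\}$.

Removing the strong entity $s$ from $A$ lowers $f$ by at least $\Pr[M_A=s]=1/K$. Each weak entity adds at most $\mu_er_e\le1/(2K^2)$. Hence a $K$-set that misses a strong entity has value below $f(A)$. Every optimal $K$-set therefore consists of $A$ and one weak entity of largest marginal gain.

The function $y\mapsto\mathbb E[(y-M_A)^+]$ equals $y(y+1)/(2K)$ at the integers of $[0,K]$, and is linear between them. By strict convexity of the parabola and (A-3), the gain of a weak entity is $1/(2K^3)$ when $x_e$ is an integer, and is strictly larger otherwise. So $x\in\{1,\dots,K\}^n$ exactly when the selected weak entity has integer $x_e$.

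Checking the range of $x$, building the instance and testing this one coordinate take $O(N)$ operations. A selection tree of depth $d$ thus decides membership in $\{1,\dots,K\}^n$ in depth $d+O(N)$.

Ben-Or [1983] proved that an algebraic computation tree deciding a subset of $\mathbb R^n$ with $Z$ connected components has depth at least $c\log Z-c'n$, for absolute constants $c,c'>0$. Here $Z=K^n$ and $n\ge N/2$. So $d=\Omega(N\log K)$ once $K$ exceeds an absolute constant.

For smaller $K$ we need only $d=\Omega(N)$. On the input $x=(1,\dots,1)$, the tree must read a parameter of each of the $N-K$ unselected weak entities. Otherwise, changing an unread $x_e$ to $3/2$ would make its answer wrong. $\Box$

### A-3 Proof of Theorem 3

**Step 1: Properties of $\Lambda$.** For $0<Q\le1$, let $H_m(Q)$ be the maximum of $\Lambda/Q$ over the vectors with $q_1\cdots q_m=Q$, and let $H_0=0$. Then $L_m=\max_QQH_m(Q)$. Separating the first coordinate gives
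$$H_m(Q)=1-Q+\max_{Q\le R\le1}\Big(1-\frac QR\Big)H_{m-1}(R).\tag{A-4}$$
This formula shows that $H_m(Q)$ is nonnegative and nonincreasing in $Q$. By induction it is also nondecreasing in $m$.

A maximizer of $\Lambda$ has positive value, so it has no zero coordinate and is not all ones. Deleting a coordinate equal to $1$ does not decrease $\Lambda$. If all coordinates lie in $(0,1)$, replacing the last one, $q$, by the pair $\sqrt q,\sqrt q$ keeps every existing term and adds a positive term. Deleting the ones and then splitting repeatedly proves that
$$L_m\text{ is attained in }(0,1)^m,\qquad\text{and}\qquad L_{m+1}>L_m.\tag{A-5}$$

**Step 2: Equilibrium inequalities.** Fix a pure equilibrium and number the advertisers by position. Profits are nonnegative, because a zero bid pays nothing. We claim that
$$(r_i-s_k)F_k\le r_iF_i\qquad(k\le i),\tag{A-6}$$
$$(r_j-s_k)F_k\le(r_j-s_{j+1})F_{j+1}\qquad(j<k\le N).\tag{A-7}$$
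Both right sides are nonnegative, so we may assume that the left sides are positive.

Inequality (A-6) is clear for $k=i$. For $k<i$, let $i$ deviate to a score slightly above $s_k$. The next score is then $s_k$, and the view probability of $i$ is at least $F_k$. By (2), $(r_i-s_k)F_k\le(r_i-s_{i+1})F_i\le r_iF_i$.

For (A-7), let $j$ deviate to a score slightly above $s_k$. In the same way,
$$(r_j-s_k)\prod_{l<k,\ l\ne j}q_l\le(r_j-s_{j+1})F_j.$$
Multiplying by $q_j$ gives (A-7). Both arguments allow tied scores.

**Step 3: Conditioning on the best active ad.** Call the active advertiser with the largest $r$ the *champion*, breaking ties toward the earlier position. Then $\mathrm{OPT}$ is the expected efficiency of the champion, and $W$ is that of the winner. Call the difference between these two efficiencies the *loss*. It suffices to show that the expected loss, given that $i$ is the champion, is at most $L_{N-1}r_i$.

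Fix $i$ that is the champion with positive probability, and let $J=\{j<i:r_j<r_i\}$. Under the conditioning, the ads above $i$ outside $J$ are inactive. The ads in $J$ remain independently active with their original probabilities. If $J$ is empty there is no loss. Otherwise, scale all values and bids so that $r_i=1$.

We have $F_i>0$. If not, let $j<i$ be the first index with $q_j=0$. This ad is always active, so $j\in J$. Then $s_j\le r_j<1$ and $F_j>0$, which contradicts (A-6).

Let $j_1=\min J$. Let $j_{h+1}$ be the first member of $J$ after $j_h$ with efficiency below $r_{j_h}$, as long as one exists. This gives indices $j_1<\dots<j_m$ with $m\le N-1$. Put $j_0=0$ and $j_{m+1}=i$. *Block $h$* is the set $J\cap[j_h,j_{h+1})$, and $g_h$ is the product of the $q_j$ in this block. Define
$$t_0=1,\quad t_h=r_{j_h},\quad R_h=g_h\cdots g_m,\quad R_{m+1}=1,\quad z_h=(t_{h-1}-t_h)F_{j_h}.$$

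Every member of block $h$ has efficiency at least $t_h$. The winner lies in one of the blocks $h,\dots,m$ with conditional probability $g_1\cdots g_{h-1}(1-R_h)$. Also $F_i/F_{j_h}\le R_h$. So the conditional expected loss $\ell$ satisfies
$$\ell\le\sum_{h=1}^m(t_{h-1}-t_h)\,g_1\cdots g_{h-1}(1-R_h)\le\frac{R_1}{F_i}\sum_{h=1}^mz_h(1-R_h).\tag{A-8}$$

**Step 4: The recurrence.** Put $a_0=F_i$ and $a_h=(t_h-s_{j_h+1})F_{j_h+1}\ge0$. Inequalities (A-6) and (A-7) give
$$(t_{h-1}-s_k)F_k\le a_{h-1}\qquad(j_{h-1}<k\le i).$$
Taking $k=j_h$ and using $s_{j_h}\le t_h$, we get $0\le z_h\le a_{h-1}$. Taking $k=j_h+1$, we get
$$a_h\le a_{h-1}-q_{j_h}z_h\le a_{h-1}-g_hz_h.\tag{A-9}$$

We show by downward induction on $h$ that
$$\sum_{l=h}^mz_l(1-R_l)\le a_{h-1}H_{m-h+1}(R_h).\tag{A-10}$$
For $h=m+1$ both sides vanish. For $h\le m$, the induction hypothesis and (A-9) bound the left side by
$$z_h(1-R_h)+(a_{h-1}-g_hz_h)H_{m-h}(R_{h+1}).$$
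This is affine in $z_h\in[0,a_{h-1}]$, so we check the two endpoints.

- At $z_h=0$ it is $a_{h-1}H_{m-h}(R_{h+1})$, and the monotonicity from Step 1 applies.
- At $z_h=a_{h-1}$ it is $a_{h-1}\big[1-R_h+(1-g_h)H_{m-h}(R_{h+1})\big]$, and (A-4) applies, since $g_h=R_h/R_{h+1}$.

This proves (A-10). Taking $h=1$ and using (A-8), we obtain $\ell\le R_1H_m(R_1)\le L_{N-1}$. Hence $W\ge\rho_N\mathrm{OPT}$.

**Step 5: An equilibrium attaining the bound.** Let $m=N-1$. By (A-5), choose a maximizer $(q_1,\dots,q_m)\in(0,1)^m$ of $\Lambda$, and set $q_N=0$. Take no abandonment and $c_j=\mu_j=1-q_j$. Scores then equal bids, and efficiencies equal values. Let $Q=F_N=q_1\cdots q_m$, and define
$$a_j=Q\mu_1\cdots\mu_j\quad(0\le j\le m),\qquad s_0=1,\qquad s_j=s_{j-1}-\frac{a_{j-1}}{F_j}\quad(1\le j\le N).$$
Advertiser $j$ bids $s_j$. Its value is $s_j$ if $j\le m$, and $1$ if $j=N$. The scores are strictly decreasing.

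For $0\le j<k\le N$ put $\varphi_j(k)=(s_j-s_k)F_k$. Then $\varphi_j(j+1)=a_j$. Since $a_{k-1}=(s_{k-1}-s_k)F_k\le\varphi_j(k)$, for $k<N$ we have
$$\varphi_j(k+1)=q_k\varphi_j(k)+\mu_ka_{k-1}\le\varphi_j(k).$$
Thus $\varphi_j(k)\le a_j$ throughout. In particular $(1-s_N)Q\le Q$, so $s_N\ge0$. The bids are therefore nonnegative and conservative.

Any deviation inserts the deviating ad somewhere in the order of the others.

- Advertiser $N$ earns $Q$. Directly above ad $k$ it would earn $\varphi_0(k)\le Q$.
- Advertiser $j\le m$ earns $\mu_ja_j/q_j>0$. Directly above an ad $k>j$ it would earn $\mu_j\varphi_j(k)/q_j$, which is no more. In the last position it earns zero, because $q_N=0$. In a higher position its price exceeds its value.

So the bids form an equilibrium. Ad $N$ is always active and has the largest value, so $\mathrm{OPT}=1$. The winner is among $j,\dots,m$ with probability $F_j-Q$. Hence
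$$1-W=\sum_{j=1}^m(s_{j-1}-s_j)(F_j-Q)=\sum_{j=1}^ma_{j-1}(1-q_j\cdots q_m)=L_m.\qquad\Box$$

**Proof of Remark 1.** Conservative bidding was used only to show that $F_i>0$ and $z_h\le a_{h-1}$. The first fact is now automatic, and the second is not needed. Summing the first inequality of (A-9) gives $\sum_hz_h\le F_i/(1-\bar\mu)$. Since $1-R_h\le1-R_1$, inequality (A-8) yields
$$\ell\le\frac{R_1(1-R_1)}{1-\bar\mu}\le\frac1{4(1-\bar\mu)}.\qquad\Box$$

### A-4 Proof of Theorem 4

Strict monotonicity is (A-5). From (A-4), $H_1(Q)=1-Q$ and $H_2(Q)=2(1-\sqrt Q)$. Hence $L_1=1/4$ and $L_2=8/27$. Direct evaluation gives
$$L_4\ge\Lambda(0.67,0.81,0.89,0.89)=0.42987267\times0.702193>0.3018.$$
It remains to show that $L_m<0.3019$ for all $m$.

**Step 1: $H_m(Q)\le(1-Q)Q^{-1/4}$.** We use induction on $m$, the case $m=0$ being clear. In (A-4) put $u=Q^{1/4}$, $w=R^{1/4}$ and $z=u/w$, all of which lie in $(0,1]$. The induction step reduces to
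$$z(1-z^4)(1-w^4)\le(1-u^4)(1-u).$$
This is trivial for $u=1$. For $u<1$ let $\theta=|z^2-w^2|/(1-u^2)$. Then $(1-z^4)(1-w^4)=(1-u^2)^2(1-\theta^2)$, so $\theta\le1$. We must show that $z(1-\theta^2)\le(1+u^2)/(1+u)$.

Put $A=(1+u)/2$ and $B=1-u$. Since $\min(z^2,w^2)\le zw=u$, we have $z^2\le u+\theta(1-u^2)\le u+2B\theta$. Therefore $z\le(1+z^2)/2\le A+B\theta$, and
$$z(1-\theta^2)\le A+B\theta-A\theta^2\le A+\frac{B^2}{4A}=\frac{1+u^2}{1+u}.$$

**Step 2: The numerical bound.** Let $R$ attain the maximum in (A-4). Put $P=1/R$ and $h=P^{1/4}-P^{-3/4}\ge0$. Step 1 says that $H_{m-1}(R)\le h$, so
$$QH_m(Q)\le(1+h)Q-(1+hP)Q^2\le\frac{(1+h)^2}{4(1+hP)}.$$
As a function of $P$, $h$ is concave, so it lies below its tangent at $P=25/16$. Rearranging this inequality gives
$$P\ge\frac{25}{16}-\frac{225}{292}+\frac{125\sqrt5}{146}\,h\ge0.7919+1.9144\,h.$$
Consequently,
$$1.2076\,(1+hP)-(1+h)^2\ge0.2076-1.04371\,h+1.31182\,h^2.$$
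The right side is positive, because
$$1.04371^2<1.089331<1.089335<4\times0.2076\times1.31182.$$
Thus $QH_m(Q)<1.2076/4=0.3019$. $\Box$

### A-5 Proof of Theorem 5

Advertisers now have fixed labels. The *key* $\kappa_k$ of advertiser $k$ is the pair formed by its score and its priority. Keys are ordered lexicographically, and larger keys are ranked higher. Let
$$B_k(t)=\Pr[k\text{ is inactive or }\kappa_k<t],\qquad X_i(t)=\prod_{k\ne i}B_k(t).$$
With efficiency $r$ and a key $t$ of score $s$, advertiser $i$ has expected profit $\mu_i(rX_i(t)-\pi_i(t))$. The payment term $\pi_i(t)$ does not depend on $r$, and $0\le\pi_i(t)\le sX_i(t)$.

Define the champion and the loss as before, now breaking ties by priority. Condition on $(r_i,\kappa_i)=(r,t)$ and on $i$ being the champion. It suffices to bound the conditional expected loss by $r/e$ for almost every $(r,t)$ with $r>0$.

We may assume that $t$ is a best response for $r$. We may also assume that every nondegenerate interval containing the score of $t$ has positive probability under the law of $s_i$. This discards only a null set, because any union of nondegenerate real intervals equals the union of countably many of them.

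Let $t_x$ be the key of $i$ with score $x$. Since $t$ is a best response,
$$(r-x)X_i(t_x)\le rX_i(t)\qquad(0\le x<r).\tag{A-11}$$

Suppose $X_i(t)=0$. Then for every $x<r$, some opponent is always active and almost surely has score at least $x$. Bids are conservative, so the winner has efficiency at least $r$ and there is no loss. From now on assume $X_i(t)>0$.

For $k\ne i$, call a realization of $r_k$ *low* if it loses to $r$ in the order defining the champion, and *high* otherwise. The conditioning says that $i$ is active and that the independent events
$$E_k=\{k\text{ is inactive or }r_k\text{ is low}\}$$
all occur. We may assume that each has positive probability. Let $\widetilde B_k$ be $B_k$ conditioned on $E_k$, and let $\widetilde X=\prod_{k\ne i}\widetilde B_k$.

**Step 1: Monotonicity at $t$.** We claim that for every $k\ne i$,
$$\Pr[r_k\text{ low},\ \kappa_k>t]=0\qquad\text{or}\qquad\Pr[r_k\text{ high},\ \kappa_k<t]=0.$$
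Otherwise $k$ has efficiencies $r'<r''$ with respective best responses $t'$ and $t''$, where $t'>t>t''$. Adding the two best response inequalities gives $X_k(t'')\ge X_k(t')$.

On the other hand, for $l\ne i,k$ we have $B_l(t')\ge B_l(t)>0$ and $B_l(t')\ge B_l(t'')$. By our assumption on $t$,
$$B_i(t')-B_i(t'')=\mu_i\Pr[t''<\kappa_i<t']>0.$$
So $X_k(t')>X_k(t'')$, a contradiction.

**Step 2: Inequality (A-11) survives the conditioning.** For $t_x\ge t$ we claim that $\widetilde B_k(t)>0$ and
$$\frac{\widetilde B_k(t_x)}{\widetilde B_k(t)}\le\frac{B_k(t_x)}{B_k(t)}.$$
In the first case of Step 1, $\widetilde B_k(t)=1$, so the left side is $1$. In the second case, $\widetilde B_k(t)=B_k(t)/\Pr[E_k]$, while $\widetilde B_k(t_x)\le B_k(t_x)/\Pr[E_k]$. This proves the claim.

Put $Q=\widetilde X(t)>0$. Multiplying over $k$ and using (A-11), we get
$$\widetilde X(t_x)\le\min\Big\{1,\frac{Qr}{r-x}\Big\}\qquad(0\le x<r).$$
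For $t_x<t$ this inequality holds by monotonicity of $\widetilde X$.

**Step 3: The loss.** If $i$ is the winner, the loss is zero. Otherwise it is at most $r$ minus the score of the winner.

Suppose an opponent wins with a score below $x$. Then some active opponent lies above $t$, and none lies above $t_x$. This has conditional probability at most $(\widetilde X(t_x)-Q)^+$. Hence the conditional expected loss is at most
$$\int_0^r\Big(\min\Big\{1,\frac{Qr}{r-x}\Big\}-Q\Big)\,dx=rQ\ln\frac1Q\le\frac re.$$
Averaging over the champion and over $(r,t)$ completes the proof. $\Box$
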